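# On Identifiability of Gaussian Mixtures from Their Integer-Order Rényi Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent polynomial approximations to the entropy of a Gaussian mixture model (GMM) depend on the density $p$ only through the integrals $\int p^k$, that is, through its integer-order Rényi entropies. This paper asks how much of the mixture these numbers retain. We show that among GMMs with a shared covariance they determine the entire mixture, up to a volume-preserving affine map. The result holds in every dimension, for all weights and means, with no genericity assumption. Finitely many orders suffice, and their number depends only on the number of components. The proof is arithmetic and works by reducing the closed form of $\int p^k$ modulo a prime. We also prove identifiability for all scalar GMMs, and for GMMs with proportional covariances and a single widest component. For unrestricted covariances it fails in every dimension $d\ge3$, and along a continuous family when $d\ge 6$.

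## 1 Introduction

The differential entropy of a GMM has no closed form, but the expectations $\mathbb E_p[p(x)^k]$ do. Dahlke and Pacheco [1] use this fact to build Taylor and Legendre series that converge to the entropy. They also extrapolate the limit of the Taylor series from three consecutive terms. Once the center or interval is fixed, each of these methods sees the mixture only through this sequence of expectations.

It is natural to ask what the sequence forgets. For a general density it forgets nearly all geometry, since any volume-preserving rearrangement of space leaves it unchanged. Affine rearrangements send GMMs to GMMs, so they can never be detected. The question is whether two GMMs can agree at every polynomial order for any other reason.

For mixtures with a shared covariance they cannot (Theorem 3.1). In particular, the volumes of the level sets of a Gaussian kernel density estimate, at one unknown bandwidth, determine the empirical distribution of the data up to a rigid motion. The closest earlier reconstruction result [2] uses a different invariant and needs generic means, while ours has no exceptional configurations. Theorem 3.5 shows that finitely many orders suffice. Thus finitely many terms of the Taylor series in [1] determine its limit exactly.

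We then allow the covariances to differ. Identifiability holds for every scalar GMM (Theorem 4.1), and in every dimension for proportional covariances with a single widest component (Theorem 4.2). We conclude by showing that some restriction on the covariances is necessary from dimension three onward (Theorem 4.3).

## 2 Preliminaries

This section fixes notation and records a reconstruction lemma. Proofs of all numbered statements are in the Appendix.

### 2.1 Power Integrals

A GMM on $\mathbb R^d$ is a density $p(x)=\sum_{i=1}^M w_i\,\mathcal N(x\mid\mu_i,\Sigma_i)$ with $w_i>0$, $\Sigma_i\succ0$, and distinct pairs $(\mu_i,\Sigma_i)$. The density determines these parameters up to order [3]. For $\operatorname{Re}s>0$ define

$$Z_p(s)=\int p(x)^s\,dx.$$

The Rényi entropy of order $k$ is $(1-k)^{-1}\log Z_p(k)$. The Taylor approximation of [1] with center $a$ is

$$\hat H^T_{N,a}(p)=-\log a+\sum_{n=1}^N\frac1n\,\mathbb E_p\big[(1-p(x)/a)^n\big].$$

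For fixed $a$, the values $\hat H^T_{1,a},\dots,\hat H^T_{N,a}$ and $Z_p(2),\dots,Z_p(N+1)$ determine each other by a triangular system.

For $j\in\mathbb N^M$ we write $|j|=\sum_i j_i$ and $w^j=\prod_i w_i^{j_i}$. The multinomial coefficient is $\binom{|j|}{j}$, and $e_i$ is the $i$th unit vector.

### 2.2 Equimeasurable Mixtures

We call GMMs $p,q$ on $\mathbb R^d$ *equimeasurable* if $Z_p(k)=Z_q(k)$ for all integers $k\ge2$. These numbers are the moments of the bounded random variable $p(x)$, $x\sim p$, so they determine its law. The condition therefore holds exactly when

$$\operatorname{vol}\{p>y\}=\operatorname{vol}\{q>y\}\quad\text{for all }y>0,$$

and it implies $Z_p(s)=Z_q(s)$ throughout $\operatorname{Re}s>0$.

We call $p,q$ *equivalent* if $q(x)=p(Ax+b)$ with $|\det A|=1$. Equivalent mixtures are equimeasurable. Primes will denote quantities attached to $q$.

### 2.3 Weighted Arrays

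A *weighted array* $(w,z)$ consists of positive weights $w_1,\dots,w_M$ in an ordered field and an $M\times M$ matrix $z$ with distinct rows. The entries of $z$ may lie in any set. A tuple $(i_0,\dots,i_n)$, with repetitions allowed, has *pattern* $(z_{i_li_m})_{0\le l,m\le n}$. Set

$$W(X)=\sum_{\text{tuples with pattern }X}w_{i_0}\cdots w_{i_n}.$$

A pattern is *full* if it comes from a tuple that uses every index. The following is a finite version of Gromov's reconstruction theorem [4, 5].

**Lemma 2.1** (Reconstruction from Patterns). *Suppose two weighted arrays satisfy $W(X)=W'(X)$ for every full pattern $X$ of either array. Then they agree up to a relabeling of indices.*

## 3 Identifiability with a Shared Covariance

We first consider mixtures with $\Sigma_1=\dots=\Sigma_M=\Sigma$. Neither $M$ nor $\Sigma$ is assumed known.

**Theorem 3.1** (Shared Covariance). *Let $p$ and $q$ be GMMs on $\mathbb R^d$, each with a shared covariance. If they are equimeasurable, then they are equivalent. If both covariances are multiples of the identity, the equivalence is a rigid motion.*

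### 3.1 Closed Form of the Power Integrals

Put $c=|2\pi\Sigma|^{-1/2}$ and $z_{ab}=\exp\big(-\tfrac12(\mu_a-\mu_b)^T\Sigma^{-1}(\mu_a-\mu_b)\big)$. Expanding $p^k$ and completing the square, as in [1, Lemma 4.1], gives $Z_p(k)=k^{-d/2}S_k$, where

$$S_k=c^{k-1}\sum_{|j|=k}\binom kj w^j\rho(j),\qquad \rho(j)=\Big(\prod_{a<b}z_{ab}^{\,j_aj_b}\Big)^{1/k}.\tag{1}$$

The difficulty is that $S_k$ is a single real number. Its terms cannot be told apart by size, and the parameters may satisfy arbitrary algebraic relations.

### 3.2 Arithmetic of the Power Integrals

Two classical facts let us isolate terms. The first is the independence of real radicals, which goes back to Besicovitch and Mordell [6]. We state it over a real closed field $R$. The case $R=\mathbb R$ is enough for Theorem 3.1.

**Lemma 3.2** (Separation of Radicals). *Let $F\subset R$ be a finitely generated field.*

*(a) Suppose $\sum_\nu c_\nu\rho_\nu=0$ is a finite sum with $c_\nu\in F$, $\rho_\nu>0$ and $\rho_\nu^k\in F$. Then the subsum over $\rho_\nu\in F$ vanishes.*

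*(b) If $g\in F$ is positive and $g\ne1$, then $g^{1/k}\notin F$ for all large $k$.*

The second fact is a form of Lucas's theorem [7]. It collapses a sum over $k$ draws to a sum over $n+1$ draws.

**Lemma 3.3** (Collapse Modulo a Prime). *Let $\mathbb F$ be a field with $r$ elements and $w\in\mathbb F^M$. Let $k=k_0+\dots+k_n$, where each $k_l$ is a power of $r$. For any function $\Phi$ with values in an extension of $\mathbb F$,*

$$\sum_{|j|=k}\binom kj w^j\,\Phi(j)=\sum_{i_0,\dots,i_n}w_{i_0}\cdots w_{i_n}\,\Phi(k_0e_{i_0}+\dots+k_ne_{i_n}).$$

For a suitable order $k$, the two lemmas together extract the weight of one prescribed pattern from $S_k$. Call $(c,w,z)$ a *configuration* over $R$ if all its entries are positive, $\sum_i w_i=1$, the matrix $z$ is symmetric, and $z_{ab}=1$ exactly when $a=b$. Define $S_k$ by Eqn. (1), using positive roots.

**Theorem 3.4** (Algebraic Identifiability). *If two configurations over a real closed field satisfy $S_k=S_k'$ for all $k\ge2$, then they agree up to relabeling.*

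### 3.3 Finitely Many Orders

The order chosen in the proof of Theorem 3.4 depends on the parameters. Because the theorem holds over every real closed field, logical compactness removes this dependence.

**Theorem 3.5** (Finitely Many Orders Suffice). *There is a computable function $K(M)$, independent of $d$, with the following property. Two shared-covariance GMMs on $\mathbb R^d$ with at most $M$ components are equivalent whenever $Z_p(k)=Z_q(k)$ for $2\le k\le K(M)$. Any such function satisfies $K(M)\ge M(M+1)/2+1$.*

On this class, for fixed $d$ and $a$, the entropy is therefore an exact function of $\hat H^T_{1,a},\dots,\hat H^T_{K(M)-1,a}$.

## 4 Identifiability with Unequal Covariances

When the covariances differ, the terms of $Z_p(k)$ need not be radicals over a fixed finitely generated field. We separate them analytically instead, using the tails of the density.

### 4.1 Scalar Mixtures

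In one dimension, the endpoints of a low level set have convergent expansions. These carry enough information to recover the mixture.

**Theorem 4.1** (Scalar Mixtures). *Any two equimeasurable GMMs on $\mathbb R$ satisfy $q(x)=p(\pm x+b)$.*

### 4.2 Proportional Covariances

A GMM has *proportional covariances* if $\Sigma_i=\sigma_i^2\Sigma$ for one matrix $\Sigma$. This includes the variational family used in [1, Sec. 6.2]. Here the singularities of $Z_p(s)$ on the negative axis take the place of Lemma 3.2.

**Theorem 4.2** (Proportional Covariances). *Let $p$ and $q$ be GMMs on $\mathbb R^d$, each with proportional covariances. Suppose that exactly one component of $p$ attains $\max_i\sigma_i$. If $p$ and $q$ are equimeasurable, then they are equivalent.*

### 4.3 Failure for General Covariances

For centered components, the power integrals depend on the covariances only through the polynomial $\det(\sum_i t_i\Sigma_i^{-1})$. Inequivalent tuples of matrices can share this polynomial.

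**Theorem 4.3** (Non-identifiability). *For every $d\ge3$ there are two equimeasurable three-component GMMs on $\mathbb R^d$ that are not equivalent. For $d\ge6$ there is a continuous one-parameter family of equimeasurable, pairwise inequivalent three-component GMMs.*

Each of these examples has a strictly widest component, so proportionality cannot be dropped from Theorem 4.2. Each is also the convolution of $\mathcal N(0,I/5)$ with a smooth mixing density. Hence Theorem 3.1 does not extend to arbitrary mixing distributions.

## 5 Related Work

Power integrals are used to approximate GMM entropy by Dahlke and Pacheco [1] and by Joudeh and Škorić [8]. Rényi entropies and histograms of Gaussian-blurred images serve as descriptors in computer vision [9, 10]. Aishwarya et al. [11] study how Rényi entropies of smoothed distributions behave under contractions. We know of no earlier result showing that these quantities identify a mixture.

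The closest work is that of Boutin, King and Walther [2]. They show that the law of the distance between two samples determines an identity-covariance GMM with generic means up to a rigid motion. Their proof builds on reconstruction from unlabeled distances [12], where genericity cannot be removed. O'Hara [13] proves a generic reconstruction theorem for the magnitude function of a finite metric space, which also has exceptions. Gromov's theorem [4, 5] has no exceptions, but it takes as input the law of the whole distance matrix at every sample size. Theorem 3.4 recovers those laws from one scalar per sample size.

Theorem 3.5 is analogous to the result of Belkin and Sinha [14] that finitely many ordinary moments identify a GMM. They use the Hilbert basis theorem, which does not apply directly here because Eqn. (1) contains roots of unbounded order.

The source of Theorem 4.3 is the classical non-uniqueness of determinantal representations; see Plaumann, Sturmfels and Vinzant [15]. Gordon and Wilson [16] use isospectral matrix pencils in a similar way to construct isospectral manifolds. Only the application to mixtures is new here.

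## 6 Examples

**Means with equal distances.** Take equal weights, unit variances, and Bloom's homometric sets of means [17], $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$. They have the same fifteen pairwise distances, so neither $Z(2)$ nor the invariant of [2] separates the two mixtures.

Order three does. Terms with a repeated index cancel in $S_3-S_3'$. A triple of distinct means contributes a fixed multiple of $e^{-D/6}$, where $D$ is the sum of its squared distances. The least $D$ is $26$ for the first set and $38$ for the second. Since $e^{-1/6}$ is transcendental, $S_3\ne S_3'$.

**Sample variances.** Let $\xi_1,\dots,\xi_k$ be independent draws from $\sum_i w_i\delta_{\mu_i}$, with sample mean $\bar\xi$. For $\Sigma=I$, Eqn. (1) reads

$$S_k=c^{k-1}\,\mathbb E\exp\Big(-\tfrac12\sum_l|\xi_l-\bar\xi|^2\Big).$$

So among finitely supported distributions on $\mathbb R^d$, the laws of the total sample variance at all sample sizes determine the distribution up to a rigid motion.

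## 7 Limitations

Our results concern exact values and give no efficient or noise-tolerant reconstruction method. The function $K(M)$ is computable, but we have no explicit upper bound for it. Theorems 3.1 and 4.2 assume that both mixtures belong to the stated class.

We do not settle general covariances in dimension two. For proportional covariances in dimension $d\ge2$, we do not settle the case where several components, but not all, tie for the largest variance.

## 8 Discussion

The closed-form quantities behind polynomial entropy approximation form a complete invariant for three standard GMM families. For shared covariances, a finite number of them already fixes the mixture and its entropy, so truncation error beyond that order comes only from how the terms are combined. For general covariances, even the whole sequence can miss a continuous deformation. The main quantitative question left open is whether $K(M)$ can be taken to be $O(M^2)$, matching the lower bound.

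## References

[1] C. Dahlke, J. Pacheco. On convergence of polynomial approximations to the Gaussian mixture entropy. NeurIPS, 2023.

[2] M. Boutin, K. King, U. Walther. The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834.

[3] S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. Ann. Math. Statist., 1968.

[4] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[5] A. Vershik. Random metric spaces and universality. arXiv:math/0402263.

[6] L. Mordell. On the linear independence of algebraic numbers. Pacific J. Math., 1953.

[7] É. Lucas. Théorie des fonctions numériques simplement périodiques. Amer. J. Math., 1878.

[8] B. Joudeh, B. Škorić. Numerical evaluation of Gaussian mixture entropy. arXiv:2503.14047.

[9] J. Sporring, J. Weickert. Information measures in scale-spaces. IEEE Trans. Inf. Theory, 1999.

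[10] E. Hadjidemetriou, M. Grossberg, S. Nayar. Multiresolution histograms and their use for recognition. IEEE TPAMI, 2004.

[11] G. Aishwarya, I. Alam, D. Li, S. Myroshnychenko, O. Zatarain-Vera. Entropic exercises around the Kneser–Poulsen conjecture. arXiv:2210.12842.

[12] M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. Adv. Appl. Math., 2004.

[13] J. O'Hara. Magnitude function determines generic finite metric spaces. arXiv:2401.00786.

[14] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS, 2010.

[15] D. Plaumann, B. Sturmfels, C. Vinzant. Computing linear matrix representations of Helton–Vinnikov curves. arXiv:1011.6057.

[16] C. Gordon, E. Wilson. Continuous families of isospectral Riemannian metrics which are not locally isometric. J. Differential Geom., 1997.

[17] G. Bloom. A counterexample to a theorem of S. Piccard. J. Combin. Theory A, 1977.

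[18] E. Whittaker, G. Watson. *A Course of Modern Analysis*, 4th ed., §7.32.

## A Appendix

### A.1 Section 2 Proofs

**Lemma 2.1** (Reconstruction from Patterns).

*Proof.* Let $\Pi$ be the set of maps $\pi$ from the first index set to the second with $z'_{\pi(a)\pi(b)}=z_{ab}$ for all $a,b$. It is nonempty because $W'(z)=W(z)>0$. Each $\pi\in\Pi$ is injective because $z$ has distinct rows. By symmetry $M=M'$, so each $\pi$ is a bijection.

Take a tuple $i$ that begins with $1,\dots,M$ and uses each index $a$ exactly $m_a\ge1$ times. Let $X$ be its pattern. A tuple $i'$ of the second array with pattern $X$ begins with $\pi(1),\dots,\pi(M)$ for some $\pi\in\Pi$. For every position $l$, rows $i'_l$ and $\pi(i_l)$ of $z'$ then coincide, so $i'_l=\pi(i_l)$. The same reasoning applies within the first array, and $W(X)=W'(X)$ becomes

$$\sum_{\tau\in\operatorname{Aut}(z)}\prod_a w_{\tau(a)}^{m_a}=\sum_{\pi\in\Pi}\prod_a (w'_{\pi(a)})^{m_a}.$$

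Distinct characters of the semigroup $\mathbb Z_{\ge1}^M$ are linearly independent. The character with $\tau=\mathrm{id}$ must therefore occur on the right, and some $\pi\in\Pi$ preserves the weights. $\square$

### A.2 Section 3 Proofs

**Lemma 3.2** (Separation of Radicals).

*Proof.* (a) Let $\rho>0$ satisfy $\rho^k\in F$ and have degree $m$ over $F$. Its conjugates are multiples of $\rho$ by roots of unity. Their product is thus $\zeta\rho^m\in F$ for a root of unity $\zeta$. Since $\zeta\in R$, we have $\zeta=\pm1$. The minimal polynomial of $\rho$ is therefore $T^m-\rho^m$, and $\rho$ has trace zero unless $m=1$. Now apply the trace from $F(\rho_1,\rho_2,\dots)$ to $F$ to the given relation.

(b) Choose a transcendence basis $t$ of $F$, containing $g$ if $g$ is transcendental. Put $\Delta=[F:\mathbb Q(t)]<\infty$, and suppose $g^{1/k}\in F$.

If $g$ is transcendental, $T^k-g$ is irreducible over $\mathbb Q(t)$ by Eisenstein's criterion, so $k\le\Delta$.

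If $g$ is algebraic, then $g^{1/k}$ has degree at most $\Delta$ over $\mathbb Q$ and logarithmic height $h(g)/k\le h(g)$. By Northcott's theorem there are finitely many algebraic numbers of bounded degree and height. The numbers $g^{1/k}$ are distinct, so only finitely many $k$ occur. $\square$

**Lemma 3.3** (Collapse Modulo a Prime).

*Proof.* Raising to the power $k_l$ is additive in $\mathbb F[T_1,\dots,T_M]$ and fixes $\mathbb F$. Hence

$$\Big(\sum_i w_iT_i\Big)^k=\prod_{l=0}^n\sum_i w_iT_i^{k_l}.$$

Apply the linear map $T^j\mapsto\Phi(j)$. $\square$

**Theorem 3.4** (Algebraic Identifiability).

*Proof.* We show that for every $n\ge1$ and every $(n+1)\times(n+1)$ pattern $X$ of either configuration,

$$\delta:=c^nW(X)-c'^{\,n}W'(X)=0.\tag{2}$$

Summing over $X$ with $n=1$ then gives $c=c'$. So $W=W'$, the case $n=0$ being trivial, and Lemma 2.1 finishes the proof. Suppose instead that $\delta\ne0$.

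*Step 1: choosing the prime.* Let $A\subset R$ be the ring generated over $\mathbb Z$ by the entries of both configurations, their inverses, and $1/\delta$. Let $F$ be its fraction field and $\mathfrak m$ a maximal ideal of $A$. A field that is finitely generated as a ring is finite, so $\mathbb F=A/\mathfrak m$ has some finite number $r$ of elements.

By the lying-over theorem, reduction modulo $\mathfrak m$ extends to a homomorphism $x\mapsto\bar x$ from the integral closure of $A$ in $F$ to an extension field of $\mathbb F$. Since $\delta$ is a unit of $A$, we have $\bar\delta\ne0$.

*Step 2: choosing the order.* The entries of $z$ and $z'$ generate a multiplicative group $\Gamma\subset A$ of positive elements. It is finitely generated and torsion-free, so $\Gamma\cong\mathbb Z^h$ for some $h$. Let $\mathcal X$ be the finite set of $(n+1)\times(n+1)$ patterns of the two configurations. For $Y\in\mathcal X$ and integers $k_1,\dots,k_n$, put

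$$g_Y=\prod_{l=1}^nY_{0l}^{-k_l^2}\prod_{1\le l<m\le n}\Big(\frac{Y_{lm}}{Y_{0l}Y_{0m}}\Big)^{k_lk_m}\in\Gamma.$$

Written additively, $g_Y$ is a $\mathbb Z^h$-valued quadratic form in $k_1,\dots,k_n$ whose coefficients determine $Y$. For each $Y\neq X$, pick a coordinate in which the difference of the forms for $Y$ and $X$ is nonzero. The product of these differences is a nonzero polynomial, so it does not vanish on all of $\{r,r^2,\dots\}^n$. We can therefore fix powers $k_1,\dots,k_n$ of $r$ with $g_Y\ne g_X$ for all $Y\ne X$.

The elements $g_Y$ do not involve $k_0$. By Lemma 3.2(b) we can choose a large power $k_0$ of $r$ such that, with $k=k_0+\dots+k_n$,

$$(g_Y/g_X)^{1/k}\notin F\quad\text{for all }Y\in\mathcal X\setminus\{X\}.$$

If $(i_0,\dots,i_n)$ has pattern $Y$, then $\rho(\sum_l k_le_{i_l})$ equals

$$\rho_Y:=\prod_{0\le l<m\le n}Y_{lm}^{k_lk_m/k}=g_Y^{1/k}\prod_{l=1}^nY_{0l}^{k_l}.$$

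The last equality follows by substituting $k_0=k-k_1-\dots-k_n$. Consequently

$$\rho_Y/\rho_X\in F\iff Y=X.\tag{3}$$

*Step 3: isolating the pattern.* Divide $S_k=S'_k$ by $\rho_X$. Every ratio $\rho(j)/\rho_X$ is a positive $k$th root of an element of $\Gamma$. Let $\Phi(j)$ be this ratio if it lies in $F$, and $0$ otherwise. Define $\Phi'$ in the same way from $\rho'(j)/\rho_X$. Lemma 3.2(a) gives

$$c^{k-1}\sum_{|j|=k}\binom kj w^j\Phi(j)=c'^{\,k-1}\sum_{|j|=k}\binom kj w'^j\Phi'(j).$$

All values of $\Phi$ and $\Phi'$ lie in $F$ and are integral over $A$. We may therefore reduce this identity and apply Lemma 3.3. By Eqn. (3), $\Phi(\sum_l k_le_{i_l})$ is $1$ when the tuple has pattern $X$ and $0$ otherwise, and likewise for $\Phi'$.

Finally, $\bar c^{\,k_l}=\bar c\ne0$ gives $\bar c^{\,k-1}=\bar c^{\,n}$, and the same holds for $c'$. The reduced identity is thus $\bar\delta=0$, a contradiction. $\square$

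**Theorem 3.1** (Shared Covariance).

*Proof.* The means of each mixture are distinct, so Sec. 3.1 produces two configurations over $\mathbb R$. By Theorem 3.4 we may relabel so that $c=c'$, $w=w'$ and $z=z'$.

The point sets $\{\Sigma^{-1/2}\mu_i\}$ and $\{\Sigma'^{-1/2}\mu'_i\}$ then have the same labeled distances. Hence an isometry $x\mapsto Ox+b$ carries the second onto the first. The map $x\mapsto\Sigma^{1/2}(O\Sigma'^{-1/2}x+b)$ carries each component of $q$ to the corresponding component of $p$, and it preserves volume because $c=c'$. If both covariances are multiples of $I$, they are equal and the map is a rigid motion. $\square$

**Theorem 3.5** (Finitely Many Orders Suffice).

*Proof.* Fix two sizes, both at most $M$. Add constants for the entries of two configurations to the language of ordered fields. Consider the axioms of real closed fields together with the following first-order sentences:

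- the constants form two configurations;
- no relabeling makes the configurations equal;
- $S_k=S_k'$, one sentence for each $k\ge2$, with the positive roots existentially quantified.

By Theorem 3.4 this collection has no model. By the compactness theorem, it already has no model when the last family is restricted to $k\le K$ for some $K$. For a given $K$, Tarski's decision procedure tests whether this is so, and the least such $K$ can be found by search. Take the maximum over the pairs of sizes. The dimension appears nowhere in these sentences, and equivalence follows as in Theorem 3.1.

For the lower bound take $d\ge M$. Perturbing a nondegenerate simplex of means shows that the realizable configurations contain an open set of dimension $1+(M-1)+\binom M2=M(M+1)/2$. Restrict to $w_1<\dots<w_M$, so that distinct configurations give inequivalent mixtures. The map to $(S_2,\dots,S_{K(M)})$ is then continuous and injective. Invariance of domain gives $K(M)-1\ge M(M+1)/2$. $\square$

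### A.3 Section 4 Proofs

**Theorem 4.1** (Scalar Mixtures).

*Proof.* Order $\mathbb R^2$ lexicographically, and for $\gamma=(u,b)$ write $E_\gamma(x)=e^{-ux^2/2-bx}$. Let $\sigma^2$ be the largest variance in $p$. Let $\mu_+$ and $\mu_-$ be the largest and smallest means among components with that variance. Then

$$p(\mu_\pm\pm\sigma x)=\alpha_\pm e^{-x^2/2}\big(1+f_\pm(x)\big),$$

where each $f_\pm$ is a finite, possibly empty, sum $\sum_a\beta_aE_{\gamma_a}$ with $\beta_a>0$ and $\gamma_a>0$. We call $(\alpha_\pm,f_\pm)$ the *tails* of $p$, and $\alpha_\pm$ their *heights*.

For small $y$, the set $\{p>y\}$ is an interval of length

$$\mu_+-\mu_-+\sigma\big(x_+(y)+x_-(y)\big),\tag{4}$$

where $x_\pm(y)$ is the large positive root of $\alpha_\pm e^{-x^2/2}(1+f_\pm(x))=y$.

*Step 1: expanding one tail.* Put $t=\sqrt{2\log(1/y)}$ and $\psi_\alpha(v)=\sqrt{2\log(\alpha/v)}$. With $x=\psi_\alpha(v)$, the equation becomes $v=y+\phi(v)$, where $\phi(v)=-vf(\psi_\alpha(v))$.

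On the complex disc $|v-y|\le y/2$ we have $\psi_\alpha(v)^2=t^2+O(1)$ and $\psi_\alpha(v)=t+O(1/t)$. Thus $|E_{\gamma_a}(\psi_\alpha(v))|\le CE_{\gamma_a}(t)\to0$, and $|\phi|<y/2$ on the disc for small $y$. Under this condition, Lagrange's theorem [18] gives a unique root $v$ in the disc, with

$$\psi_\alpha(v)=\psi_\alpha(y)+\sum_{m\ge1}\frac1{m!}\,\partial_y^{m-1}\big[\psi_\alpha'(y)\phi(y)^m\big].$$

The root is real by uniqueness. Writing $\gamma(j)=\sum_aj_a\gamma_a$, we obtain

$$x(y)=\sum_j\binom{|j|}j\beta^j\,T_{\alpha,|j|,\gamma(j)}(y),\tag{5}$$

where $T_{\alpha,0,0}=\psi_\alpha$ and, for $m\ge1$,

$$T_{\alpha,m,\gamma}(y)=\frac{(-1)^m}{m!}\,\partial_y^{m-1}\big[\psi_\alpha'(y)\,y^mE_\gamma(\psi_\alpha(y))\big].$$

These terms have three properties.

(i) By Cauchy's estimate on the disc, the term of Eqn. (5) indexed by $j\ne0$ is at most $C^{|j|}E_{\gamma(j)}(t)$ in absolute value, with $C$ independent of $j$ and $y$.

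(ii) The ratio $T_{\alpha,m,\gamma}/E_\gamma(t)$ is meromorphic in $t$ at infinity. Indeed, $\psi_\alpha-t$ is holomorphic there, $\psi_\alpha^2-t^2$ is constant, and $y\psi'_\alpha=-1/\psi_\alpha$. Also, the operator $\partial_y^{m-1}y^{m-1}$ is a polynomial in $y\partial_y=-t^{-1}\partial_t$.

(iii) For $m\ge1$, $T_{\alpha,m,\gamma}$ is analytic on $(0,\alpha)$ and is asymptotic to a nonzero multiple of $(\alpha-y)^{1/2-m}$ as $y\uparrow\alpha$. This is because the bracket is a convergent series in $(\alpha-y)^{1/2}$ with leading power $(\alpha-y)^{-1/2}$.

*Step 2: separating the exponents.* By (i), each root is $t+o(1)$. Equating Eqn. (4) for $p$ and $q$ therefore gives $\sigma=\sigma'$ and

$$x_++x_--x'_+-x'_-=0.$$

Insert Eqn. (5), and let $D_\gamma$ be the signed sum of all terms with $\gamma(j)=\gamma$.

Dickson's lemma states that every subset of $\mathbb N^n$ has finitely many minimal elements in the coordinatewise order. Since $\gamma(j)$ increases strictly in each coordinate, it follows that each $D_\gamma$ is a finite sum and that the exponents are well ordered.

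Suppose some $D_\gamma$ is not identically zero, and take the least such $\gamma$. By (ii), $|D_\gamma|\ge t^{-B}E_\gamma(t)$ for some $B$ and all large $t$. In each tail, the indices with $\gamma(j)>\gamma$ lie above finitely many minimal such indices $j^*$. By (i) and a geometric series, their total contribution is

$$O\Big(\sum_{j^*}E_{\gamma(j^*)}(t)\Big)=O\big(e^{-\eta t}E_\gamma(t)\big)$$

for some $\eta>0$. This cannot cancel $D_\gamma$. Hence every $D_\gamma$ vanishes.

*Step 3: separating the tails.* Fix $\gamma>0$ and collect terms as $D_\gamma=\sum_{\alpha,m\ge1}c_{\alpha,m,\gamma}T_{\alpha,m,\gamma}$. If some coefficient is nonzero, take the least $\alpha$ for which this happens, and then the largest $m$. The identity $D_\gamma=0$ continues analytically to $(0,\alpha)$, but (iii) makes $D_\gamma$ unbounded as $y\uparrow\alpha$. So all the coefficients vanish.

Multiplying $c_{\alpha,m,\gamma}$ by $E_\gamma(x)$ and summing over $\gamma$ gives, for every $\alpha$ and $m\ge1$,

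$$\sum_{\text{tails of }p\text{ of height }\alpha}f^m=\sum_{\text{tails of }q\text{ of height }\alpha}f^m.$$

By the Vandermonde determinant over the field of meromorphic functions, the same nonzero functions $f$ occur on both sides. Unless both mixtures are single Gaussians, they therefore share a tail $(\alpha,f)$. A tail and $\sigma$ determine the density up to translation and reflection. If both mixtures are single Gaussians, $\sigma=\sigma'$ suffices. $\square$

**Theorem 4.2** (Proportional Covariances).

*Proof.* Apply volume-preserving affine maps so that all covariances are multiples of $I$ and the widest component of $p$ is $\mathcal N(0,\sigma^2I)$. Then

$$p(\sigma x)=\alpha e^{-|x|^2/2}\big(1+f(x)\big),\qquad f(x)=\sum_a\beta_ae^{-\lambda_a|x|^2/2+b_a\cdot x},$$

with $\beta_a,\lambda_a>0$ and distinct pairs $(\lambda_a,b_a)$. Define

$$C(m,u,g)=\sum\binom mj\beta^j\quad\text{over all }j\text{ with }|j|=m,\ \ \sum_aj_a\lambda_a=u,\ \ \Big|\sum_aj_ab_a\Big|^2=g.$$

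*Step 1: continuing $Z_p$.* For $0<\epsilon<\min_a\lambda_a$ we have $0\le f=O(e^{-\epsilon|x|^2/2})$. For $N\ge1$, Taylor's theorem gives $(1+f)^s=\sum_{m<N}\binom smf^m+O(|s|f^N)$, locally uniformly in $s\in\mathbb C$. Integrating,

$$\frac{Z_p(s)}{(2\pi\sigma^2)^{d/2}\alpha^s}=\sum_{m<N}\binom sm\sum_{u,g}C(m,u,g)\frac{e^{g/(2(s+u))}}{(s+u)^{d/2}}+R_N(s),\tag{6}$$

where $R_N$ is holomorphic on $\operatorname{Re}s>-N\epsilon$ and $R_N(0)=0$. Taking $N=1$ and $s\downarrow0$,

$$Z_p(s)=(2\pi\sigma^2/s)^{d/2}\big(1+s\log\alpha+o(s)\big).\tag{7}$$

*Step 2: $q$ has the same form.* Let $\sigma'^2$ be the largest variance in $q$. The function $q(\sigma'x)$ is bounded below by a positive multiple of a unit-variance Gaussian. It is bounded above by a multiple of $e^{-(|x|-L)_+^2/2}$ for some $L$. Hence $Z_q(s)\sim(2\pi\sigma'^2/s)^{d/2}$, and $\sigma'=\sigma$.

Suppose two components of $q$ attain this variance. After a translation, $q(\sigma x)\ge\kappa\max_\pm e^{-|x\pm\nu|^2/2}$ with $\kappa>0$ and $\nu\ne0$. With $\xi$ a standard normal variable, this gives

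$$\frac{Z_q(s)}{(2\pi\sigma^2/s)^{d/2}}\ge2\kappa^s\,\mathbb P\big(\xi\le|\nu|\sqrt s\big)=1+|\nu|\sqrt{2s/\pi}+O(s),$$

which contradicts Eqn. (7). So $q$ also has a single widest component, which we center at the origin. Eqn. (7) now applies to $q$ and gives $\alpha'=\alpha$.

*Step 3: reading the singularities.* Use a common $\epsilon$ for both mixtures. Fix $u>0$ and $N>u/\epsilon$, so that $C(m,u,g)=C'(m,u,g)=0$ for $m\ge N$. Subtract the two versions of Eqn. (6) and continue through the upper half-plane toward $s=-u$. The remainders and the terms with other values of $u$ extend holomorphically to that point. It follows that

$$\sum_gP_g(s)\,e^{g/(2(s+u))},\qquad P_g(s)=\sum_m\binom sm(C-C')(m,u,g),$$

stays bounded as $s\downarrow-u$ along the real axis. The largest $g>0$ with $P_g\ne0$ would make it unbounded. Since the polynomials $\binom sm$ are linearly independent,

$$C(m,u,g)=C'(m,u,g)\quad\text{whenever }g>0.\tag{8}$$

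*Step 4: recovering the components.* If every $b_a$ and $b'_a$ is zero, both densities are radial and strictly decreasing. Being equimeasurable, they are equal. Assume otherwise.

Form the weighted array with weights $\beta_a$ and entries $z_{aa'}=(\lambda_a,\,b_a\cdot b_{a'})$, and likewise for $q$. Its rows are distinct because the pairs $(\lambda_a,b_a)$ are. A pattern $Y$ consists of a list $(\lambda^Y_l)$ and a Gram matrix $G^Y$.

We claim that $W(X)=W'(X)$ whenever $G^X\ne0$. Suppose the difference $\delta$ is nonzero. Let $\mathbb F$, with $r$ elements, be the quotient of $\mathbb Z[\beta,\beta',1/\delta]$ by a maximal ideal. For the finitely many patterns $Y$ of the same size as $X$, set

$$u_Y=\sum_lk_l\lambda_l^Y,\qquad g_Y=\sum_{l,m}k_lk_mG^Y_{lm}.$$

As polynomials in $(k_l)$ these determine $Y$, and $g_X$ is nonzero and nonnegative. As in the proof of Theorem 3.4, we can choose powers $k_l$ of $r$ with $g_X>0$ and $(u_Y,g_Y)\ne(u_X,g_X)$ for all $Y\ne X$.

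Apply Lemma 3.3 with $k=\sum_l k_l$, taking $\Phi(j)$ to be the indicator of $\sum_a j_a\lambda_a=u_X$ and $|\sum_a j_ab_a|^2=g_X$. This gives $C(k,u_X,g_X)=W(X)$ in $\mathbb F$, and the same for $q$. By Eqn. (8), the unit $\delta$ vanishes in $\mathbb F$. This contradiction proves the claim.

One of the arrays has a pattern with nonzero Gram matrix, so by the claim both do. Hence every full pattern has nonzero Gram matrix, and Lemma 2.1 applies. After relabeling, $\beta=\beta'$, $\lambda=\lambda'$, and the vectors $b_a$ and $b_a'$ have the same Gram matrix. An orthogonal matrix $O$ then satisfies $b_a'=Ob_a$ for all $a$, and $q(Ox)=p(x)$. $\square$

**Theorem 4.3** (Non-identifiability).

*Proof.* Let

$$D=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&a&b\\a&0&a\\\bar b&a&0\end{pmatrix},$$

where $a\in\mathbb R$ and $b\in\mathbb C$ satisfy $2a^2+|b|^2=1$ and $a\operatorname{Re}b=0$. Direct expansion gives

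$$\det(xI+yD+zB)=x(x^2-y^2-z^2),\qquad \operatorname{tr}(DBDB)=-2|b|^2.\tag{9}$$

In particular, $D$ and $B$ both have eigenvalues $0,\pm1$.

For $d=3$, take the two real choices $(a,b)=(1/\sqrt2,0)$ and $(0,1)$. For each, form the centered mixture with weights $\frac12,\frac13,\frac16$ and precision matrices

$$\Lambda_1=I,\qquad\Lambda_2=3I+D,\qquad\Lambda_3=3I+B.$$

Its power integrals are

$$Z(k)=(2\pi)^{-d(k-1)/2}\sum_{|j|=k}\binom kj w^j\,\frac{\prod_i(\det\Lambda_i)^{j_i/2}}{\det(\sum_ij_i\Lambda_i)^{1/2}}.$$

By Eqn. (9), these do not depend on $(a,b)$.

The weights are distinct, so an equivalence between the two mixtures must match their components in order. Matching the first components forces it to be linear and orthogonal. It then conjugates one pair $(D,B)$ to the other, and so preserves $\operatorname{tr}(DBDB)$. This trace is $0$ for the first choice and $-2$ for the second, so no equivalence exists.

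For $d=6$, take $b=i\theta$ and $a=\sqrt{(1-\theta^2)/2}$ with $\theta\in[0,1]$. Regard the Hermitian matrices as real symmetric operators on $\mathbb C^3=\mathbb R^6$. This squares the determinant in Eqn. (9) and doubles the trace. The resulting mixtures are equimeasurable, and the invariant $-4\theta^2$ shows that they are pairwise inequivalent.

For larger $d$, pad $D$ and $B$ with zero rows and columns in either construction. $\square$
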